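\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\w}{\boldsymbol{w}}

\title{Asymptotically optimal union estimation from many HyperLogLog sketches when no set dominates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cardinality of a union is usually estimated by merging the HyperLogLog sketches of the input sets, which gives a relative standard error of $1.04/\sqrt m$ for $m$ registers. We determine how much this loses when every input set is small compared to the union. As $m$ grows and the share of the largest set tends to zero, the optimal worst-case error obtainable from the unmerged sketches is $0.5887/\sqrt m$. The variance is thus smaller by a factor of $3.1$. The optimum is attained in nearly linear time from unmodified sketches, for any number of sets with arbitrary overlaps. For sketches with base $b=2^{1/h}$ the optimal relative variance is about $\ln(b)/(2m)$, so the gain over merging is unbounded as $b\to1$. A corresponding result holds for the relative complement of two unions. We assume a fully random hash function and registers that do not saturate.
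\end{abstract}

\section{Introduction}
Systems that count distinct elements typically store one HyperLogLog sketch \cite{Flajolet2007} per time interval, host, or category. A query is answered by merging the relevant sketches. The result is exactly the sketch of the union, and merging is therefore regarded as lossless. The Cram\'er--Rao bound for the merged sketch is a relative standard error of about $1.0367/\sqrt m$ \cite{Pettie2021,Ertl2024}, which known estimators essentially reach.

Statistically, however, merging does lose information. Ertl \cite{Ertl2017} found in simulations that maximizing the joint likelihood of two sketches gives better union estimates than merging them. Ting \cite{Ting2016} obtained improved estimators from pseudo-likelihoods and reweighting. For $k$ sets the joint likelihood has $2^k-1$ parameters, and \cite{Ertl2017} leaves open whether joint estimation is feasible beyond two sketches. For sketches that store samples, Cohen and Kaplan \cite{Cohen2009} showed how to use the samples that a merge discards. Their estimators rely on hash values that identify elements, which HyperLogLog register values do not. To our knowledge, the optimal error for many HyperLogLog sketches has not been determined.

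For a single data stream, the historic inverse probability (HIP) estimator \cite{Cohen2014,Ting2014} improves on the final sketch by observing every state change. Its error is $0.833/\sqrt m$ for HyperLogLog and $0.589/\sqrt m$ for the larger Flajolet--Martin bitmap \cite{Flajolet1985,Lang2017,PWY2021}. Stored HyperLogLog sketches contain neither the history nor the bitmap. We show that the second of these errors can nevertheless be reached when no input set dominates, and that it cannot be improved.

An \emph{instance} is a list of finite sets $S_1,\dots,S_k$ whose union has $n\ge1$ elements. Its \emph{share} is $\max_i|S_i|/n$. We consider sketches with $m=2^p$ registers and base $b=2^{1/h}$ for a positive integer $h$. Ordinary HyperLogLog has $b=2$. The minimax risk is
\[
R_m(b,\alpha):=\inf_{\hat n}\ \sup\ \E\big[(\hat n/n-1)^2\big].
\]
The infimum is over all, possibly randomized, functions of the $k$ sketches. The supremum is over all instances with share at most $\alpha$, without any restriction on $k$, $n$, or the overlaps.

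\begin{theorem}\label{thm:main}
Assume a fully random hash function and registers that do not saturate. There is an absolute constant $C$ such that for all $b=2^{1/h}$ and $\alpha\in(0,1]$,
\[
\sigma_b^2+\frac{\alpha}{3}\le\liminf_{m\to\infty}mR_m(b,\alpha)\le\limsup_{m\to\infty}mR_m(b,\alpha)\le\sigma_b^2+C\alpha^{1/30}.
\]
The constant $\sigma_b^2$ is defined in \eqref{eq:sigma} and equals $\frac12\ln b$ up to a relative deviation of $10^{-5}$. The upper bound is achieved with $O(km\log^4m)$ operations.
\end{theorem}

The two bounds meet as $\alpha\to0$. In this limit we obtain the following picture.
\begin{itemize}
\item For $b=2$ the optimal variance is $0.3466\,n^2/m$, compared to $1.0748\,n^2/m$ after merging. Merging first costs a factor of $3.1$ in the number of registers.
\item The optimal variance is proportional to $\ln b$. Each additional register bit that is used to double $h$ halves it. After merging, the variance stays of order $n^2/m$ for every base.
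\item The lower bound $\sigma_b^2$ persists if the complete bitmap of every input set is given. The additional bits of the Flajolet--Martin sketch or of UltraLogLog \cite{Ertl2024} therefore bring no advantage here.
\end{itemize}

The main difficulty is a bias. An element can be hidden by larger register values in some or all of the sets that contain it, with probabilities that depend on the unknown overlaps. This bias can far exceed the statistical error. We remove it by combining different registers of the same sketch, which creates additional hiding whose effect can be measured.

Our estimator builds on the HIP estimator. The telescoping correction follows the idea of multilevel Monte Carlo \cite{Giles2008,Rhee2015}. The analysis uses the inequalities of Efron and Stein \cite{Boucheron2013} and of van Trees \cite{Gill1995}.

\subsection{Outline}
Section~\ref{sec:model} describes the model. Section~\ref{sec:estimator} starts from an ideal estimator, explains why it cannot be evaluated, and derives a correction and an algorithm. Section~\ref{sec:error} bounds the error of this algorithm for finite $m$ over the full cardinality range. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:complement} extends both bounds to relative complements. Sections~\ref{sec:future} and~\ref{sec:conclusion} contain open problems and the conclusion. Two auxiliary inequalities are proved in the appendix.

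\section{HyperLogLog data structure}\label{sec:model}
The hash function assigns to each element $x$ a register $r(x)$, uniform in $\{1,\dots,m\}$, and a level $\ell(x)\in\{1,2,\dots\}$ with $P(\ell(x)>j)=b^{-j}$. All these values are independent. The sketch of $S_i$ consists of the register values
\[
K_{ir}=\max\big(\{0\}\cup\{\ell(x)\mid x\in S_i,\ r(x)=r\}\big),\qquad 1\le r\le m.
\]
A pair $(r,j)$ is a \emph{cell}, and the \emph{bitmap} of a set lists the cells occupied by its elements. An element falls into the cell $(r,j)$ with probability $\gamma_j=(b-1)b^{-j}/m$. Hence
\begin{equation}\label{eq:doubling}
2\gamma_{j+h}=\gamma_j .
\end{equation}

With $u_j=(b-1)b^{-j}$ we define $v(0):=0$ and, for $x>0$,
\begin{equation}\label{eq:sigma}
v(x):=\Big(\sum_{j\in\mathbb Z}u_je^{-xu_j}\Big)^{-1},\qquad
\sigma_b^2:=\max_{x>0}\frac1{x^2}\int_0^xv(y)\,dy .
\end{equation}
The maximum exists because $v(bx)=b\,v(x)$.

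The functions $\xi_1(x)=\ln b\sum_j xu_je^{-xu_j}$ and $\xi_2(x)=\ln b\sum_j(xu_j)^2e^{-xu_j}$ are periodic in $\log_bx$. For $b\le2$ their Fourier series give $|\xi_1-1|\le9.9\cdot10^{-6}$ and $|\xi_2-1|\le10^{-4}$ \cite{Ertl2017,Ertl2021}. Since $v(x)=x\ln b/\xi_1(x)$, the constant $\sigma_b^2$ has the value stated in Theorem~\ref{thm:main}. Since $v'=\xi_2\ln b/\xi_1^2$, we also have
\begin{equation}\label{eq:slope}
0.999\ln b\le v'\le1 .
\end{equation}

In the following, $C$ denotes absolute constants that may change from line to line. We write $\|Y\|=(\E Y^2)^{1/2}$ for random variables, and $|\cdot|_1$ and $|\cdot|_\infty$ for vector norms.

\section{Union estimation from unmerged sketches}\label{sec:estimator}
\subsection{An ideal estimator}
Let $U_i=S_1\cup\dots\cup S_i$, $t_i=|U_i|$, and $\nu_i=t_i-t_{i-1}$ with $t_0=0$. The \emph{first index} of an element is $f(x)=\min\{i\mid x\in S_i\}$. We fix an integer cutoff $J\ge0$ and use only levels above $J$. Put
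\[
\theta=b^{-J},\qquad\eta=\theta/m,\qquad\lambda=n\eta .
\]
Thus $\lambda$ is the expected number of elements above the cutoff in one register.

Let $A_i$ be the total probability of the cells above the cutoff that contain no element of $U_i$. Let $N_i$ be the number of elements with first index $i$ that fall into the cells counted by $A_{i-1}$. Given the hash values of $U_{i-1}$, the variable $N_i$ is binomial with parameters $\nu_i$ and $A_{i-1}$. Therefore $\sum_iN_i/A_{i-1}$ is unbiased for $n$. It is the HIP estimator for the bitmap, applied to one set at a time.

Its variance is governed by $\E A_i=a_J(t_i)$, where $a_J(t):=m\sum_{j>J}\gamma_j(1-\gamma_j)^t$. Appendix~\ref{app:area} shows that
\begin{equation}\label{eq:area}
v\Big(\frac tm\Big)\le\frac1{a_J(t)}\le\frac1\theta+v\Big(\frac t{m-1}\Big).
\end{equation}
The linearized error of the ideal estimator is
\[
\Lambda_J:=\sum_{i=1}^k\frac{N_i-\nu_iA_{i-1}}{a_J(t_{i-1})}.
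\]

\begin{lemma}\label{lem:ideal}
We have $\|\Lambda_0\|^2\le\sigma_b^2n^2/(m-1)$ and $\|\Lambda_J-\Lambda_0\|^2\le n^2/(m\lambda)+n^2/m^2$.
\end{lemma}
\begin{proof}
Both variables are sums of martingale differences, one for each element. For $J=0$, the inequality $\E[A(1-A)]\le\E A\,(1-\E A)$ and \eqref{eq:area} give
\[
\|\Lambda_0\|^2\le\sum_i\nu_i\Big(\frac1{a_0(t_{i-1})}-1\Big)\le\int_0^nv\Big(\frac t{m-1}\Big)dt\le\frac{\sigma_b^2n^2}{m-1}.
\]
For an element with first index $i$, let $\chi_J\le\chi_0$ indicate whether it is counted in $N_i$ under the cutoffs $J$ and $0$. Evaluating $a_J$ and $a_0$ at $t_{i-1}$, its contribution to $\|\Lambda_J-\Lambda_0\|^2$ is at most
\[
\E\Big(\frac{\chi_J}{a_J}-\frac{\chi_0}{a_0}\Big)^2=\frac1{a_J}-\frac1{a_0}\le\frac1\theta+\frac{t_{i-1}}{m(m-1)}
\]
by \eqref{eq:area} and \eqref{eq:slope}. Now use $n/\theta=n^2/(m\lambda)$ and $\sum_i\nu_it_{i-1}\le n^2/2$.
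\end{proof}

\subsection{Limitations of the ideal estimator}
The sketches determine neither $N_i$ nor $A_i$. An element of $S_i$ leaves no separate trace in its sketch if another element of $S_i$ has the same register and at least the same level. For constant $\lambda$ this can affect a fraction of order $\alpha$ of the elements, whereas the error we aim for is of order $1/\sqrt m$. Whether a hidden element reappears in another sketch depends on which sets contain it and on how these sets overlap. The correction must therefore be obtained from the data.

\subsection{Corrections by register merging}
By \eqref{eq:doubling}, $2^d$ cells at level $j+dh$ together have the probability of one cell at level $j$. Their elements are spread over $2^d$ registers, so they hide each other much less often. We move from $d=0$ to $d=p$ in steps and estimate the effect of each step by merging registers in pairs.

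A \emph{block} $B$ is a set of registers. For a family $\mathcal B$ of disjoint blocks define
\begin{align*}
I(B,j)&=\min\{i\mid\textstyle\max_{r\in B}K_{ir}=j\},\qquad\min\emptyset=\infty,\\
I(\mathcal B,j)&=\min\{I(B,j)\mid B\in\mathcal B\},\\
Z(\mathcal B,j)&=|\{B\in\mathcal B\mid I(B,j)=I(\mathcal B,j)\}|.
\end{align*}
Let $\delta_1,\dots,\delta_k$ be the unit vectors of $\mathbb R^k$, let $\delta_\infty=0$, and put
\begin{equation}\label{eq:phi}
\Phi_d(\mathcal B)=\sum_{j>J}\Big(Z(\mathcal B,j+dh)\,\delta_{I(\mathcal B,j+dh)},\ \frac{\gamma_j}{\eta}\,\delta_{I(\mathcal B,j+dh)}\Big)\in\mathbb R^{k}\times\mathbb R^k .
\end{equation}

For a tuple $T=(r_1,\dots,r_{2^d})$ of distinct registers, $\Phi_d^{\rm single}(T)$ denotes this vector for the blocks $\{r_1\},\{r_2\},\dots$. For $d\ge1$, $\Phi_d^{\rm pair}(T)$ denotes it for the blocks $\{r_1,r_2\},\{r_3,r_4\},\dots$. The two registers of such a block are called \emph{partners}. Both vectors can be computed from the sketches.

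For the analysis we also define $\Phi_d^*(T)$. It is obtained from \eqref{eq:phi} by letting $I$ be the smallest first index among the elements with register in $T$ and level $j+dh$, and $Z$ the number of these elements that attain it. Then
\begin{equation}\label{eq:true}
\sum_{r=1}^m\Phi_0^*(r)=\Big((N_i)_{i},\ \big((A_{i-1}-A_i)/\eta\big)_{i}\Big).
\end{equation}

All these vectors depend only on the blocks and the shifted levels $\ell(x)-dh$ of the elements with $\ell(x)>J+dh$. Applying \eqref{eq:doubling} to each element gives the exact identities
\begin{equation}\label{eq:telescoping}
\E\Phi_d^{\rm pair}=\E\Phi_{d-1}^{\rm single},\qquad\E\Phi_d^*=\E\Phi_0^* .
\end{equation}
For each $d=1,\dots,p$ we draw $Q_d=d^3m/2^d$ uniformly random tuples $T_{d,1},\dots,T_{d,Q_d}$ of length $2^d$, independently of each other and of the hash function. Our replacement for \eqref{eq:true} is
\begin{equation}\label{eq:corrected}
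(\hat N,\hat D)=\sum_{r=1}^m\Phi_0^{\rm single}(r)+\sum_{d=1}^p\frac m{Q_d}\sum_{u=1}^{Q_d}\Big(\Phi_d^{\rm single}(T_{d,u})-\Phi_d^{\rm pair}(T_{d,u})\Big).
\end{equation}
By \eqref{eq:telescoping} its expectation is $m\,\E\Phi_p^{\rm single}$.

\subsection{Union estimation algorithm}
The algorithm has one parameter $L\ge1$, a power of two, which is the intended order of $\lambda$. We define
\begin{equation}\label{eq:estimator}
\hat A_i=\theta-\eta\sum_{l\le i}\hat D_l,\qquad
w_i=\frac1{\max(\hat A_{i-1},\,\theta/(5L))},\qquad
\hat n_J=\sum_{i=1}^k\hat N_iw_i .
\end{equation}
For fixed $J$ and fixed tuples, $w_i$ depends only on the first $i-1$ sketches. Algorithm~\ref{alg} chooses $J$ with the help of the merged sketch.

\begin{algorithm}
\caption{Union estimation from $k$ sketches.}\label{alg}
\begin{algorithmic}
\State $s_0\gets$ smallest integer $s\ge0$ with $\max_iK_{ir}\le sh$ for at least $m/2$ registers $r$
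\State $J\gets h\cdot\max(0,\ s_0-\log_2L)$
\State compute $(\hat N,\hat D)$ by \eqref{eq:corrected} and $\hat n_J$ by \eqref{eq:estimator}
\State \Return $\hat n=\min(2^{s_0+1}m,\ \max(0,\hat n_J))$
\end{algorithmic}
\end{algorithm}

A tuple of length $2^d$ is evaluated by scanning its registers for $i=1,\dots,k$ and recording in a dictionary when each level first occurs. Hence the algorithm needs $O(\sum_dk2^dQ_d)=O(km\log^4m)$ arithmetic and dictionary operations.

\section{Estimation error}\label{sec:error}
\begin{theorem}\label{thm:upper}
In the model of Section~\ref{sec:model}, let $m\ge16$. For every instance with share at most $\alpha$, Algorithm~\ref{alg} satisfies
\[
\|\hat n-n\|\le\Big(\sigma_b+\frac C{\sqrt L}+CL^7\Big(\sqrt\alpha+\frac1{\sqrt m}\Big)\Big)\frac n{\sqrt m}.
\]
\end{theorem}
Choosing $L$ within a factor of two of $\alpha^{-1/15}$ gives the upper bound of Theorem~\ref{thm:main}.

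All quantities below are functions of finitely many independent variables, namely the hash values and the sampled tuples. For a function $F$ with values in a normed space, let $F^{(u)}$ be its value after resampling variable $u$, and define
\[
\En(F)=\sum_u\E|F-F^{(u)}|^2 .
\]
The square root of $\En$ satisfies the triangle inequality. For real $F$, the Efron--Stein inequality gives $\operatorname{Var}F\le\En(F)$.

\subsection{Error of the correction}
Let $\e=(\e',\e'')$ be the difference between \eqref{eq:corrected} and \eqref{eq:true}. We measure it in the norm $|\cdot|_1$.

\begin{lemma}\label{lem:correction}
If $\lambda\le2L$, then
\[
|\E\e|_1\le C\alpha\lambda L^2,\qquad\E|\e|_1\le Cm\alpha\lambda L^2,\qquad\En(\e)\le Cm\alpha\lambda^2L^4 .
\]
\end{lemma}
\begin{proof}
Fix $d$ and a tuple $T$ of length $g=2^d$. Call an element \emph{active} if its level exceeds $J+dh$. It is active in a given register with probability $\eta/g$. The number $X_T$ of active elements in $T$ therefore has the distribution $\operatorname{Bin}(n,\eta)$, and $\E(X_T+L)^\kappa\le CL^\kappa$ for $0\le\kappa\le4$. Since $\gamma_j\le\eta$ for $j>J$, each of the vectors $\Phi_d^{\rm single}(T)$, $\Phi_d^{\rm pair}(T)$, and $\Phi_d^*(T)$ has norm at most $2X_T$.

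\emph{Step 1: when the vectors differ.}
Call $T$ \emph{crowded} if one of its registers contains distinct active elements $x$ and $x'$ with $x'\in S_{f(x)}$. If $T$ is not crowded, every active $x$ in $T$ satisfies $K_{f(x),r(x)}=\ell(x)$, and active elements in the same cell have different first indices. Then $\Phi_d^{\rm single}(T)=\Phi_d^*(T)$.

Say that $T$ has a \emph{conflict} if there are partners $r,r'$ and a level $j>J+dh$ such that $i=I(\{r\},j)$ is finite and $K_{ir'}\ge j$. Without a conflict, $I(\{r,r'\},j)$ is the minimum of $I(\{r\},j)$ and $I(\{r'\},j)$, and a finite minimum is attained by only one partner. Then $\Phi_d^{\rm single}(T)=\Phi_d^{\rm pair}(T)$.

Let $Y_T$ be the indicator of either of these two events. We claim that
\begin{equation}\label{eq:rare}
\E\big[(X_T+L)^\kappa Y_T\big]\le C\alpha\lambda^2L^\kappa/g,\qquad0\le\kappa\le4 .
\end{equation}
For crowding there are at most $\alpha n^2$ pairs $(x,x')$. Each is active in a common register of $T$ with probability $\eta^2/g$. Given this, $X_T$ is stochastically at most $2+\operatorname{Bin}(n,\eta)$, and \eqref{eq:rare} follows.

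For a conflict at $(r,r')$, condition on the $X_r$ active elements of $r$ and their levels. They determine at most $X_r$ candidate indices $i$, whose sets have at most $\alpha nX_r$ elements in total. One of these elements must be active in $r'$, which has probability at most $2\eta/g$ for each of them. Given this as well, $X_T$ is stochastically at most $X_r+1+\operatorname{Bin}(n,\eta)$. The contribution of $(r,r')$ is thus at most
\[
C\frac{\alpha\lambda}g\,\E\big[X_r(X_r+L)^\kappa\big]\le C\frac{\alpha\lambda^2L^\kappa}{g^2}.
\]
Summing over the $g$ ordered pairs of partners proves \eqref{eq:rare}. The same bound holds after an element is deleted from all sets.

\emph{Step 2: expectations.}
Write $\e=\e_0+\dots+\e_p$, where $\e_0=\sum_r(\Phi_0^{\rm single}(r)-\Phi_0^*(r))$ and $\e_d$ is the term with index $d$ in \eqref{eq:corrected}. By \eqref{eq:rare} we have $\E|\e_d|_1\le Cm\alpha\lambda^2L/2^d$. By \eqref{eq:telescoping} we have $\E\e=m\,\E(\Phi_p^{\rm single}-\Phi_p^*)$, so \eqref{eq:rare} with $g=m$ gives $|\E\e|_1\le C\alpha\lambda^2L$. The first two claims follow from $\lambda\le2L$.

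\emph{Step 3: fluctuations.}
The superscript $-z$ indicates that element $z$ is deleted from all sets. Note that $\E|F-F^{(z)}|^2\le4\E|F-F^{-z}|^2$.

Deleting $z$ changes $\e_0$ only if $z$ is active in a crowded register $r$, and then by at most $8X_r$. Therefore \eqref{eq:rare} gives $\En(\e_0)\le Cm\alpha\lambda^2L^3$.

Now let $d\ge1$, let $\varphi=\Phi_d^{\rm single}-\Phi_d^{\rm pair}$, and let $Y_T$ indicate a conflict. Resampling the tuples contributes at most
\[
4\frac{m^2}{Q_d}\E|\varphi(T)|_1^2\le Cm\alpha\lambda^2L^2/d^3
\]
to $\En(\e_d)$. For the elements, put $H_z(T)=|\varphi(T)-\varphi^{-z}(T)|_1$. This vanishes unless $z$ is active in $T$, and it is at most $4X_T(Y_T+Y_T^{-z})$. Consequently
\begin{equation}\label{eq:influence}
\sum_z\E\big[H_z(T)(X_T+L)^\kappa\big]\le C\alpha\lambda^2L^{\kappa+2}/g,\qquad0\le\kappa\le2 .
\end{equation}
Indeed, for the term with $Y_T$ the sum over $z$ gives a factor $X_T$. For the term with $Y_T^{-z}$, element $z$ is active in $T$ with probability $\eta$ independently of the others, so the sum gives a factor $n\eta\le2L$. In both cases \eqref{eq:rare} applies.

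With independent random tuples $T$ and $T'$ we have
\begin{equation}\label{eq:two}
\sum_z\E|\e_d-\e_d^{-z}|_1^2\le\frac{m^2}{Q_d}\sum_z\E H_z(T)^2+m^2\sum_z\E\big[H_z(T)H_z(T')\big].
\end{equation}
By $H_z(T)\le8X_T$ and \eqref{eq:influence}, the first term is at most $Cm\alpha\lambda^2L^3/d^3$.

For the second term, condition on $T$ and on its active elements with their hash values. We may assume that $z$ is one of these \emph{known} elements. The other elements remain independent, and each is active in any given register with probability at most $2\eta/g$. For $H_z(T')\ne0$ the tuple $T'$ must contain $r(z)$, which has probability $g/m$. Condition on this event too.

It is further necessary that two active elements lie in partner registers of $T'$. Two given registers are partners with probability at most $1/(m-1)$. To see this, generate $T'$ by selecting $g/2$ pairs of a uniform perfect matching of all registers. The matching is independent of whether $r(z)$ is selected. Distinguishing pairs with two, one, or no known elements, the expected number of pairs of active elements in partner registers is at most
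\[
\frac{X_T^2}{m-1}+X_T\frac{2\lambda}g+\frac{4\lambda^2}g\le\frac{C(X_T+L)^2}g .
\]
The conditional second moment of $X_{T'}$ is at most $C(X_T+L)^2$. Using $H_z(T')\le8X_{T'}$ and the Cauchy--Schwarz inequality, the expectation of $H_z(T')$ given $T$ and the known elements is at most
\[
\frac gm\cdot\frac{C(X_T+L)^2}{\sqrt g}.
\]
By \eqref{eq:influence}, the second term of \eqref{eq:two} is at most $Cm\alpha\lambda^2L^4/\sqrt g$.

Altogether $\En(\e_d)^{1/2}\le C\lambda L^2\sqrt{m\alpha}\,(d^{-3/2}+2^{-d/4})$. This is summable over $d$, which proves the third claim.
\end{proof}

\subsection{Error for a fixed cutoff}
Fix $J$ with $\lambda\le2L$. Put $W=5L/\theta$ and $a_i=a_J(t_i)$. We have $w_i\le W$, and \eqref{eq:area} and \eqref{eq:slope} give $1/a_i\le(1+2\lambda)/\theta\le W$. We will repeatedly use $\lambda/\theta=n/m$.

Since $\hat A_i-A_i=-\eta\sum_{l\le i}e''_l$, Lemma~\ref{lem:correction} gives
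\begin{equation}\label{eq:Ahat}
\|\hat A_i-A_i\|\le\eta\big(|\E\e|_1+\En(\e)^{1/2}\big)\le C\theta\lambda L^2\sqrt{\alpha/m}.
\end{equation}
Deleting an element changes each $A_i$ by at most $\eta$, and only if its level exceeds $J$. In the norm $|\cdot|_\infty$ we thus have $\En((A_i)_i)\le4n\theta\eta^2=4\lambda\theta^2/m$. The map $y\mapsto1/\max(y,1/W)$ has Lipschitz constant $W^2$. With $\w=(w_i)_i$, again in the norm $|\cdot|_\infty$, it follows that
\begin{equation}\label{eq:w}
\max\Big(\En(\w)^{1/2},\ \Big\|w_i-\frac1{a_{i-1}}\Big\|\Big)\le\frac{CL^{9/2}}\theta\sqrt{\frac\lambda m}\le\frac{CL^5}{\theta\sqrt m}.
\end{equation}

We decompose the error as $\hat n_J-n=\Lambda_J+\Delta_1+\Delta_2+\Delta_3$, where
\[
\Delta_1=\sum_i(N_i-\nu_iA_{i-1})\Big(w_i-\frac1{a_{i-1}}\Big),\quad
\Delta_2=\sum_i\nu_i(A_{i-1}w_i-1),\quad
\Delta_3=\langle\e',\w\rangle .
\]

The weight $w_i$ is determined by the tuples and the hash values of $U_{i-1}$. Hence $\Delta_1$ is a sum of martingale differences. From $A_{i-1}\le\theta$ and \eqref{eq:w} we get
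\[
\|\Delta_1\|^2\le n\theta\cdot\frac{CL^9\lambda}{\theta^2m}=\frac{CL^9n^2}{m^2}.
\]

Let $\mathbf 1_J$ indicate that the algorithm selects this cutoff. In that case at least $m/2$ registers have no element above level $s_0h\ge J$. Thus $A_i\ge2^{-s_0-1}\ge\theta/(2L)$ for all $i$, and so $|A_{i-1}w_i-1|\le W|\hat A_{i-1}-A_{i-1}|$. By \eqref{eq:Ahat},
\[
\|\Delta_2\mathbf 1_J\|\le CL^4n\sqrt{\alpha/m}.
\]

For $\Delta_3$ we use the following inequality from Appendix~\ref{app:product}:
\begin{equation}\label{eq:product}
\|\langle\e',\w\rangle\|\le W|\E\e'|_1+\sqrt{\En(\e')\En(\w)}+3W\sqrt{\En(\e')}+\E|\e'|_1\sqrt{\En(\w)}.
\end{equation}
By Lemma~\ref{lem:correction} and \eqref{eq:w}, its four terms are at most constant multiples of
\[
\frac{L^3\alpha n}m,\qquad\frac{L^7\sqrt\alpha\,n}m,\qquad\frac{L^3\sqrt\alpha\,n}{\sqrt m},\qquad\frac{L^7\alpha n}{\sqrt m}.
\]
Combining the three bounds yields
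\begin{equation}\label{eq:fixed}
\|(\hat n_J-n-\Lambda_J)\mathbf 1_J\|\le CL^7\Big(\sqrt\alpha+\frac1{\sqrt m}\Big)\frac n{\sqrt m}.
\end{equation}

\subsection{Choice of the cutoff}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\rho(s)=n2^{-s}/m$. A union bound over all sets of $m/2$ registers gives, for $s\ge0$,
\[
P(s_0\le s)\le2^me^{-m\rho(s)/2},\qquad P(s_0>s)\le2^m\rho(s)^{m/2}.
\]
Let $s_1$ be the smallest $s\ge0$ with $\rho(s)\le1/8$. Let $G$ be the event that $\rho(s_0)<2$ and $s_0\le s_1$. Then $G$ fails with probability at most $2(3/4)^m$.

For $u\ge0$ we also have $P(s_0>s_1+u)\le2^{-(u+1)m/2}$. As $m\ge16$, this implies $\E(2^{s_0}m)^4\le C(m+n)^4$. The error never exceeds $n+2^{s_0+1}m$. By the Cauchy--Schwarz inequality, the complement of $G$ contributes at most $Cn/m$ to $\|\hat n-n\|$.

On $G$ we have $n<2^{s_0+1}m$, so the final truncation cannot increase the error. The selected cutoff satisfies $\lambda<2L$, and either $J=0$ or $\lambda>L/16$. At most six multiples $J$ of $h$ have this property. Summing over them,
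\[
\|\hat n-n\|\le\|\Lambda_0\|+\sum_J\Big(\|\Lambda_J-\Lambda_0\|+\|(\hat n_J-n-\Lambda_J)\mathbf 1_J\|\Big)+\frac{Cn}m .
\]
Lemma~\ref{lem:ideal} and \eqref{eq:fixed} complete the proof.
\end{proof}

\section{Lower bound}\label{sec:lower}
The ideal estimator ignores all occurrences of a cell after the first set that occupies it. One might hope to detect further elements in the cell from its occurrences in later sets. This fails when the frequencies of the elements are spread over many orders of magnitude, because a frequent element then conceals the rarer ones.

\subsection{Construction of the instances}
Fix $\alpha'\in[0,\alpha)$, an integer $M\ge1$, and a maximizer $x$ in \eqref{eq:sigma}. Let $m\to\infty$ with $\bar n=xm^2$. Constants hidden in the asymptotic notation may depend on the fixed parameters.

There are groups of elements $0,1,\dots,M$. Group $0$ is the \emph{core} and is omitted if $\alpha'=0$. Put $\bar\mu_0=\alpha'\bar n$ and $\bar\mu_l=(1-\alpha')\bar n/M$ for $l\ge1$. We draw independent rates $\mu_l$ with densities
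\[
\frac1\tau\cos^2\Big(\frac{\pi(\mu_l-\bar\mu_l)}{2\tau}\Big),\qquad|\mu_l-\bar\mu_l|\le\tau:=\bar nm^{-1/3}.
\]
Each density has Fisher information $\pi^2/\tau^2=o(m/\bar n^2)$. Given the rates, the group sizes are independent Poisson variables with means $\mu_l$.

Let $c=(\alpha-\alpha')/4$ and $\varepsilon_l=c\,\bar n^{-2(l-1)}$. Each element of group $l\ge1$ receives an independent weight $\omega$, uniform on $[\varepsilon_l,2\varepsilon_l]$. We form $k=\lceil\bar n^{2M}\rceil$ sets. Every set contains the core. Every other element joins each set independently with probability $1-e^{-\omega}\le2c$.

By Chernoff bounds and union bounds, the following statements hold with probability $1-O(m^{-2})$.
\begin{itemize}
\item Every group size is within $2\tau$ of $\bar\mu_l$.
\item Every element belongs to some set.
\item No set contains more than $3c\bar n$ elements outside the core.
\end{itemize}
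In that case $n=(1+o(1))\bar n$ is the total size of the groups, and the share is at most $\alpha$. This event is independent of the hash function.

\subsection{Reduction of the data}
Call a cell \emph{exposed to group $l$} if its register has no core element at a higher level and the cell contains no element of the groups $0,\dots,l-1$. The \emph{reduced data} specify, for every $l$ and every cell exposed to group $l$, how many elements of group $l$ it contains. They determine the sketch of the core. For each cell above the core's register value, they also determine the first group present and the number of its elements in the cell.

Condition on the groups and hash values of all elements. If the elements of a cell above the core have total weight $\Omega$, then each set occupies this cell independently with probability $1-e^{-\Omega}$. The sketches can therefore be generated from the sketch of the core and these totals.

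Suppose that $l$ is the first group present in a cell. Each element of a later group adds at most $2\varepsilon_l/\bar n^2$ to $\Omega$. The total also contains an independent summand that is uniform on an interval of length $\varepsilon_l$. Omitting the later groups thus changes the distribution of $\Omega$ by at most $2/\bar n^2$ per omitted element in total variation. Over all cells the expected change is $O(1/\bar n)=O(m^{-2})$. After this omission, the distribution of the sketches depends only on the reduced data.

Suppose that an estimator has mean squared error at most $Vn^2/m$ on all instances with share at most $\alpha$, where $V$ is a constant. Truncate it to $[0,2\bar n]$ and apply it to sketches generated from the reduced data. The exceptional events above cost $O(\bar n^2/m^2)$ in mean squared error. The total group size differs from $\sum_l\mu_l$ by $O(\sqrt{\bar n})=O(\bar n/m)$ in root mean square. We obtain an estimator of $\sum_l\mu_l$ from the reduced data with Bayes risk at most
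\begin{equation}\label{eq:bayes}
(V+o(1))\,\bar n^2/m .
\end{equation}

\subsection{Fisher information}
Let $F_l$ be the total probability of the cells exposed to group $l$, and let $Z_l$ be the number of elements of group $l$ in these cells. The log-likelihood of the reduced data is
\[
\sum_l\big(Z_l\ln\mu_l-\mu_lF_l\big)
\]
plus a term that does not depend on the rates. The Fisher information matrix is therefore diagonal, with entries $\E Z_l/\mu_l^2=\E F_l/\mu_l$.

Since $\sum_{j'>j}\gamma_{j'}=\gamma_j/(b-1)$, a cell at level $j$ is exposed to group $l$ with probability $e^{-\gamma_jy_l}$, where
\[
y_l=\frac{\mu_0}{b-1}+\sum_{l'<l}\mu_{l'} .
\]
Hence $\E F_l\le\min(1,\,1/v(y_l/m))$.

We use the multivariate van Trees inequality \cite{Gill1995} in the following form. Suppose that the Fisher information is diagonal, with entries at most $I_l$ on the support of the prior. Suppose also that the prior is a product of continuously differentiable densities that vanish at their endpoints and have Fisher information $I_{\rm prior}$. Then every estimator of a sum of coordinates has Bayes risk at least the sum of $1/(I_l+I_{\rm prior})$ over these coordinates.

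Because $m$ is a power of $b$, we have $v(\bar nz/m)=m\,v(xz)$. Put $a=\alpha'/(b-1)\ge\alpha'$. Comparing with \eqref{eq:bayes}, and letting first $m\to\infty$ and then $M\to\infty$, gives
\[
V\ge\frac1x\Big(\alpha'v(xa)+\int_{\alpha'}^1v\big(x(z+a)\big)\,dz\Big).
\]
We subtract $\sigma_b^2=\frac1x\int_0^1v(xz)\,dz$ and apply \eqref{eq:slope}:
\[
V-\sigma_b^2\ge0.999\ln b\,\Big(a-\frac{\alpha'^2}2\Big)\ge0.999\,\frac{\ln b}{b-1}\,\frac{\alpha'}2\ge\frac{\alpha'}3 .
\]
Letting $\alpha'\to\alpha$ completes the proof of Theorem~\ref{thm:main}.\qed

\medskip
Two special cases justify the remarks in the introduction. Without a core, the cell totals generate the complete bitmaps of all sets. The bound $V\ge\sigma_b^2$ therefore holds even for estimators that see these bitmaps. With the core as the only group, the argument gives $V\ge0.999\ln b/(b-1)$ for a single sketch, and hence for every estimator that sees only the merged sketch. In the limit of small shares, merging thus loses a factor of at least $1.99/(b-1)$.

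\section{Cardinality estimation of relative complements}\label{sec:complement}
Given an index $k'<k$, we can also estimate $|U_k\setminus U_{k'}|$. An example is the number of users seen in the current month but not in the previous one, when both months are stored as many sketches.

\begin{theorem}
Fix $\beta\in[0,1)$. In the model of Section~\ref{sec:model}, consider the instances with share at most $\alpha$ and $|U_{k'}|\ge\beta n$. Let $R'_m$ be the minimax value of the mean squared error for $|U_k\setminus U_{k'}|$ divided by $n^2$. Then
\[
\sigma_{b,\beta}^2\le\liminf_{m\to\infty}mR'_m\le\limsup_{m\to\infty}mR'_m\le\sigma_{b,\beta}^2+C\alpha^{1/30}.
\]
Here $\sigma_{b,\beta}^2=\max_{x>0}x^{-2}\int_{\beta x}^xv(y)\,dy$, which equals $\frac12(1-\beta^2)\ln b$ up to a relative deviation of $10^{-5}$.
\end{theorem}
\begin{proof}
For the upper bound, restrict the sums defining $\hat n_J$, $\Lambda_J$, $\Delta_1$, $\Delta_2$, and $\Delta_3$ to $i>k'$. The integral in the proof of Lemma~\ref{lem:ideal} then starts at $t_{k'}\ge\beta n$. All other bounds remain valid.

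For the lower bound, use Section~\ref{sec:lower} without a core and with a maximizer $x$ for $\sigma_{b,\beta}^2$. Call the first $\lfloor\beta M\rfloor+1$ groups \emph{old}. In front of the sets constructed there, place equally many sets generated in the same way from the old groups only, with a second, independent collection of weights. With probability $1-O(m^{-2})$ these new sets cover exactly the old groups, which have at least $\beta n$ elements.

Each cell now has two totals. They are independent given the groups and hash values, and the reduction applies to both. We apply the van Trees inequality to the sum of the rates of the remaining groups. Letting $m\to\infty$ and $M\to\infty$ gives the lower bound $\frac1x\int_\beta^1v(xz)\,dz=\sigma_{b,\beta}^2$.
\end{proof}

\section{Future work}\label{sec:future}
The minimax risk is determined exactly only in the limit of small shares. For fixed $\alpha$, the excess over $\sigma_b^2$ lies between $\alpha/3$ and $C\alpha^{1/30}$. We expect the upper bound to be far from tight, in part because one cutoff is used for all prefixes $U_i$. We have not optimized constants or run simulations, so the gain at typical values of $m$ and $\alpha$ remains to be measured.

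Our lower bound uses elements with very different frequencies. The optimal error may be smaller if each element belongs to a bounded number of sets. It is also open what the optimal constant is for the intersection of two large unions.

\section{Conclusion}\label{sec:conclusion}
When no input set dominates, unmerged HyperLogLog sketches asymptotically allow the same precision as the HIP estimator applied to the complete bitmap of the data stream. This precision is reached in nearly linear time without estimating the exponentially many overlaps, and it is optimal in the worst case. Merging first increases the variance by a factor of $3.1$ for ordinary HyperLogLog sketches, and by an unbounded factor as the base approaches one.

\appendix
\section{Bounds for $a_J(t)$}\label{app:area}
The case $t=0$ of \eqref{eq:area} is trivial. For $t>0$ the first inequality follows from $(1-\gamma_j)^t\le e^{-t\gamma_j}$ after extending the sum to all integers $j$.

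For the second, put $y=t/(m-1)$, $s=y\theta(b-1)$, and
\[
P=\sum_{j\ge1}(b-1)b^{-j}e^{-sb^{-j}},\qquad Q=\sum_{j\ge0}(b-1)b^je^{-sb^j}.
\]
Since $\gamma_j\le1/m$, we have $(1-\gamma_j)^t\ge e^{-t\gamma_j/(1-\gamma_j)}\ge e^{-yu_j}$, and hence $a_J(t)\ge\theta P$. Moreover $1/v(y)=\theta(P+Q)$. It therefore suffices to prove $1/P\le1+1/(P+Q)$, which is equivalent to $Q(1-P)\le P^2$.

The weights $(b-1)b^{-j}$ for $j\ge1$ sum to one, and the mean of $b^{-j}$ under them is $1/(b+1)$. Jensen's inequality gives $P\ge e^{-s/(b+1)}$, and so $1-P\le s/(b+1)$. Comparing the terms of $Q$ with $j\ge1$ to an integral gives
\[
Q\le(b-1)e^{-s}+b\int_1^\infty e^{-su}\,du=e^{-s}\Big(b-1+\frac bs\Big).
\]
Consequently
\[
Q(1-P)\le e^{-s}\Big(1+\frac{b-1}{b+1}s\Big)\le e^{-2s/(b+1)}\le P^2 .
\]

\section{An inequality for inner products}\label{app:product}
We prove \eqref{eq:product} for bounded random vectors $\e'$ and $\w$ that are functions of finitely many independent variables, with $|\w|_\infty\le W$. We bound the mean and the standard deviation of $\langle\e',\w\rangle$ separately.

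Let $d_uF=\E[F-F^{(u)}\mid\text{variables }1,\dots,u]$ be the Doob martingale differences of $F$. Their orthogonality gives
\[
\E\langle\e',\w\rangle=\langle\E\e',\E\w\rangle+\sum_u\E\langle d_u\e',d_u\w\rangle .
\]
By the inequalities of H\"older, Cauchy--Schwarz, and Jensen, the absolute value of this mean is at most $W|\E\e'|_1+\sqrt{\En(\e')\En(\w)}$.

For the standard deviation, let $\tilde{\e}$ be the radial projection of $\e'$ onto the $\ell_1$-ball of radius $\E|\e'|_1$. Then
\[
|\langle\e'-\tilde{\e},\w\rangle|\le W\,\big|\,|\e'|_1-\E|\e'|_1\big| .
\]
By the Efron--Stein inequality, the right side has root mean square at most $W\sqrt{\En(\e')}$. Radial projection onto a ball is $2$-Lipschitz in every norm. A second application of the Efron--Stein inequality therefore bounds the standard deviation of $\langle\tilde{\e},\w\rangle$ by $2W\sqrt{\En(\e')}+\E|\e'|_1\sqrt{\En(\w)}$. Adding the three bounds gives \eqref{eq:product}.

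\begin{thebibliography}{99}
\bibitem{Flajolet2007} P.~Flajolet, \'E.~Fusy, O.~Gandouet, and F.~Meunier. HyperLogLog: The analysis of a near-optimal cardinality estimation algorithm. In \emph{Analysis of Algorithms}, pages 127--146, 2007.
\bibitem{Pettie2021} S.~Pettie and D.~Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. In \emph{STOC}, 2021. arXiv:2007.08051.
\bibitem{Ertl2024} O.~Ertl. UltraLogLog: A practical and more space-efficient alternative to HyperLogLog for approximate distinct counting. \emph{PVLDB}, 17(7), 2024.
\bibitem{Ertl2017} O.~Ertl. New cardinality estimation algorithms for HyperLogLog sketches. arXiv:1702.01284, 2017.
\bibitem{Ting2016} D.~Ting. Towards optimal cardinality estimation of unions and intersections with sketches. In \emph{KDD}, pages 1195--1204, 2016.
\bibitem{Cohen2009} E.~Cohen and H.~Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. In \emph{SIGMETRICS}, 2009.
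\bibitem{Cohen2014} E.~Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. In \emph{PODS}, pages 88--99, 2014.
\bibitem{Ting2014} D.~Ting. Streamed approximate counting of distinct elements: Beating optimal batch methods. In \emph{KDD}, pages 442--451, 2014.
\bibitem{Flajolet1985} P.~Flajolet and G.~N.~Martin. Probabilistic counting algorithms for data base applications. \emph{Journal of Computer and System Sciences}, 31(2):182--209, 1985.
\bibitem{Lang2017} K.~J.~Lang. Back to the future: An even more nearly optimal cardinality estimation algorithm. arXiv:1708.06839, 2017.
\bibitem{PWY2021} S.~Pettie, D.~Wang, and L.~Yin. Non-mergeable sketching for cardinality estimation. In \emph{ICALP}, 2021. arXiv:2008.08739.
\bibitem{Giles2008} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3):607--617, 2008.
\bibitem{Rhee2015} C.-H.~Rhee and P.~W.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5):1026--1043, 2015.
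\bibitem{Boucheron2013} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Gill1995} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem{Ertl2021} O.~Ertl. SetSketch: Filling the gap between MinHash and HyperLogLog. \emph{PVLDB}, 14(11), 2021. Extended version: arXiv:2101.00314.
\end{thebibliography}
\end{document}
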